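\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,enumitem}
\newcommand{\done}{\hfill$\square$}

\title{Counting the Edits Is Enough to Correct a Hallucination,\\ and We Can Say How Long It Takes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A hallucination can be measured by the Levenshtein distance between a language model's draft and an ideal answer. We ask how many rounds of fact-checking remove it when this distance is all that a round reveals. For every draft of length $n$ over a fixed alphabet and every $1\le k\le n$, we prove that $\Theta\bigl(k\log(2n/k)/\log(k+1)\bigr)$ rounds are necessary and sufficient to correct $k$ edits. All drafts are therefore equally hard, up to a constant factor, and insertions and deletions cost no more than substitutions. We also prove that an answer of length at most $n$ can be identified among any $2^H$ known candidates in $O(H/\log H)$ rounds once $H\ge\log^{25}n$. This is optimal in the worst case. It applies whenever the model gives the ideal answer probability at least $2^{-H}$, however poor its draft may be. Both strategies are deterministic and use no symbols outside the alphabet.
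\end{abstract}

\section{Introduction}

\subsection{Background}

Large Language Models (LLMs) are often run in a loop: the model writes an answer, a checker scores it, and the answer is revised. Banerjee, Agarwal and Singla \cite[Section 3.5]{BAS} formalise such a loop with a model $A$, an ideal model $B$ and an iterated fact-checker $F$. They say that $A$ hallucinates on a prompt $w$ when the Levenshtein distance $d(A(w),B(w))$ is positive, and they argue that no fixed number of iterations brings it to zero on every prompt.

Their definition gives each hallucination a size, although their argument only uses whether that size is zero. This suggests a quantitative question:

\begin{quote}
\emph{If a draft is $k$ edits from the truth, and each check reports only the number of edits still needed, how many checks does the correction take?}
\end{quote}

\subsection{Fact-Checking by Distance: How It Works}

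Fix an alphabet $\Sigma$ of $q\ge2$ letters, two of which are called $0$ and $1$. The draft $a=A(w)$ is known and the ideal answer $x=B(w)$ is hidden. In one \emph{round}, the corrector submits any string $y$ and receives $d(x,y)$. It finishes when it receives $0$.

We count rounds and leave computation unrestricted. The distance is supplied by an oracle, so no question of decidability arises, and we do not rely on the arguments of \cite{BAS}. Logarithms are binary. Implied constants depend only on $q$.

\subsection{Earlier Strategies for Numerical Feedback}

\subsubsection{Coin Weighing and Mastermind}

With Hamming distance in place of $d$, the problem is classical. A spring scale identifies the counterfeit coins among $n$ in $\Theta(n/\log n)$ weighings \cite{ER}. If at most $k$ are counterfeit, the number is $\Theta(k\log(2n/k)/\log(k+1))$ \cite{GK,Bsh}. These schemes work because one reply is a sum of many separate contributions.

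Martinsson \cite{Mar} gives a general theory of such sums, in which each question is charged according to a known bound on its reply. Our individual replies can be as large as a power of $k$, which would cancel the saving.

\subsubsection{Recovery from Edit Distances}

Edit distance is not a sum over positions, since one shift can repair many mismatches. The closest earlier work is by Hu, Li, Woodruff, Zhang and Zhang \cite{HLWZZ}, who study recovery without a draft. They recover a binary string of length at most $n$ with $n+2$ queries, and one with $k$ runs with $2k\log(n/k)+k+\log n+O(1)$ queries. A recent non-adaptive scheme uses $2n+2$ binary queries \cite{NA}. Ruth and Lladser \cite{RL} identify strings by their distances to strings with one or two runs. All these bounds spend at least a constant number of queries per bit of information.

\subsubsection{Synchronisation and Unreliable Answers}

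A string that aligns cheaply with a shifted copy of itself must be repetitive. Cassis, Kociumaka and Wellnitz \cite{CKW} develop this principle under the name \emph{self-edit distance}. We use a version of it based on the Lempel--Ziv parsing \cite{LZ}. We also borrow the weighting arguments used for search with lies \cite{RMKWS} and for online prediction \cite{LW}.

\medskip\noindent\textbf{Conclusion}

We know of no earlier bound in terms of the distance to an arbitrary draft, or the size of an arbitrary candidate set. Below we obtain both, and we recover the logarithmic saving of coin weighing in each.

\section{Every Draft Can Be Corrected at the Counting Bound}

\subsection{The Number of Rounds}

\begin{quote}
\textbf{Theorem A.} Let $1\le k\le n$ and $a\in\Sigma^n$. The optimal worst-case number of rounds, over all $x$ with $d(a,x)\le k$, is
\[
\Theta\!\left(\frac{k\log(2n/k)}{\log(k+1)}\right).
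\]
The upper bound is deterministic. The lower bound also holds for randomised correctors that succeed with probability $1/2$.
\end{quote}

One error costs $\Theta(\log n)$ rounds. For fixed $0<\varepsilon<1$, however, $n^\varepsilon$ errors cost only a constant number of rounds each. The corrector need not be told $k$, since submitting the draft reveals it.

\begin{quote}
\textbf{Theorem B.} Let $n,H\ge2$ be integers. Suppose $x$ belongs to a known set of at most $2^H$ strings of length at most $n$. Then a deterministic corrector finishes in
\[
O\!\left(\frac{H}{\log H}+H^{7/8}\log^3n\right)
\]
rounds. This is $O(H/\log H)$ when $H\ge\log^{25}n$. For every $H\le n$, some such set requires $\Omega(H/\log H)$ rounds.
\end{quote}

The upper bounds have three common stages.

\begin{enumerate}[label=2.1.\arabic*,leftmargin=4em]
\item An ordinary letter serves as a mask, so that we can test one part of $x$ while ignoring the rest.
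\item A few non-repetitive stretches of $x$ hold the alignment in place. Scores of tests placed between them then add exactly.
\item One sum is used to guess the outcomes of many tests. A weighting argument shows that these guesses can seldom be far wrong.
\end{enumerate}

\subsection{Some Preliminaries}

\subsubsection{Alignments}

We write $|u|_c$ for the number of letters $c$ in $u$, and $u[S]$ for the word formed by the positions in $S$, read from left to right. The interval $(i,j]$ is $\{i+1,\dots,j\}$.

An \emph{alignment} of $u$ with $v$ is a lattice path from $(0,0)$ to $(|u|,|v|)$. A step $(1,0)$ deletes a letter of $u$, a step $(0,1)$ inserts a letter of $v$, and a step $(1,1)$ pairs two letters. A pair of equal letters is a \emph{match}. A letter that belongs to no match is \emph{unmatched}. Every step other than a match costs $1$, and $d(u,v)$ is the least total cost. We use three standard facts.

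\begin{enumerate}[label=(F\arabic*),leftmargin=4em]
\item The distance is subadditive under concatenation. Removing a common prefix or suffix does not change it.
\item Moving the two endpoints of a substring by $i$ and $j$ places changes it by at most $i+j$ edits. Consequently, if $|u|=|v|$ and $I$ is an interval, then $d(u[I],v[I])\le3d(u,v)$. Indeed, an optimal alignment carries $u[I]$ to a substring of $v$ whose endpoints are within $d(u,v)$ of those of $I$.
\item At most $\binom{n+j}{j}(2q+2)^j$ strings lie within distance $j$ of a string of length at most $n$. This follows by choosing the places and kinds of $j$ edits, with idle edits allowed. For $n\ge2$, the logarithm of this number is $O(j\log n)$. For $1\le j\le n$ it is $O(j\log(2n/j))$.
\end{enumerate}

\subsubsection{Random Subset Sums}

We use the Erd\H{o}s--Littlewood--Offord inequality \cite{Erd}. Suppose exactly $j\ge1$ of the real numbers $b_1,\dots,b_m$ are non-zero, and $L$ is a uniformly random subset of $\{1,\dots,m\}$. Then
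\begin{equation}\label{elo}
\Pr\Bigl[\sum_{i\in L}b_i=0\Bigr]\le 2^{-j}\binom{j}{\lfloor j/2\rfloor}\le j^{-1/2}.
\end{equation}

\subsubsection{Search with Lies}

A set of words is \emph{prefix-free} if no member is a proper prefix of another. The following is the usual weighting argument \cite{RMKWS,LW}, adapted to prefix questions.

\begin{quote}
\textbf{Search Lemma.} Let $h\ge1$ be an integer, and let $u$ be an unknown member of a prefix-free set $U$ of at most $2^h$ words. There is a deterministic search that asks $R=16qh$ questions ``is $v$ a prefix of $u$?'', each $v$ being a prefix of a member of $U$. It always outputs a member of $U$, and it outputs $u$ if at most $R/(20q)$ answers are wrong.
\end{quote}

\noindent\emph{Proof.} Give each word weight $1$. The \emph{mass} of $v$ is the fraction of the current weight carried by words with prefix $v$. At each step, take the longest $v^*$ of mass greater than $1/2$. If $v^*\in U$, ask about it, and call this a \emph{nomination}. Otherwise ask about its heaviest one-letter extension, whose mass lies in $(1/(2q),1/2]$. Halve the weight of every word that contradicts the answer.

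Unless the step is a nomination answered ``yes'', the total weight is multiplied by at most $1-1/(4q)$. If there are $\rho$ such shrinking steps and $\ell$ wrong answers, the final weight of $u$ gives
\[
2^{-\ell}\le2^h(1-1/(4q))^\rho,\qquad\text{so}\qquad \rho\le4q(h+\ell).
\]
Confirming any nominee other than $u$ is a wrong answer. Hence $u$ is nominated at least $R-4qh-(4q+1)\ell$ times, which exceeds $R/2$ when $\ell\le R/(20q)$. Output a member of $U$ that was nominated most often. \done

\section{Correction at the Optimal Rate: Claims and Proofs}

\subsection{A Reply Carries Limited Information}

\textbf{When the draft is close to the truth, most of each reply is known in advance.}

\begin{quote}
\textbf{Assertion 1: The lower bounds in Theorems A and B hold.}
\end{quote}

\subsubsection{Proof}

This is the usual counting argument. Let $M$ be the number of strings within distance $k$ of $a$. Substitutions alone give
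\[
M\ge\sum_{j\le k}\binom nj\ge\max\{2^k,(n/k)^k\}\ge(2n/k)^{k/2}.
\]
The reply to $y$ is within $k$ of $d(a,y)$, so it has at most $2k+1$ possible values. With its random choices fixed, a corrector can therefore finish within $T$ rounds on at most $(2k+1)^T$ ideal answers. Success with probability $1/2$ on every answer requires $(2k+1)^T\ge M/2$. Together with $T\ge1$, this gives the bound in Theorem A.

For Theorem B, take the candidates $\{0,1\}^H0^{n-H}$. Any two are within distance $H$, so a reply has at most $H+1$ possible values. Thus $(H+1)^T\ge2^H$. \done

\subsection{An Ordinary Letter Can Serve as a Mask}

\textbf{Two rounds test a guess about any chosen set of positions.}

Submitting the empty string reveals $N=|x|$. Submitting $0^N$ and $1^N$ reveals $|x|_0$ and $|x|_1$, because $d(x,c^N)=N-|x|_c$. From now on these numbers are known, $N\ge1$, and $n\ge\max(N,2)$. All further submissions have length $N$.

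For strings $u,v$ of equal length and $c\in\{0,1\}$, define
\[
e_c(u,v)=d(u,v)+|u|_c-|v|_c .
\]
A \emph{pattern} $P=(S,v)$ is a word $v$ written on a set $S$ of $|v|$ positions. Let $P^c\in\Sigma^N$ carry $v$ on $S$ and $c$ elsewhere. Define the \emph{score} of $P$, and its \emph{local score} in an interval $J\supseteq S$, by
\[
t(P)=\sum_{c\in\{0,1\}}e_c(x,P^c),\qquad
t_J(P)=\sum_{c\in\{0,1\}}e_c(x[J],P^c[J]).
\]
Two rounds determine $t(P)$.

\begin{quote}
\textbf{Assertion 2: Scores are non-negative and have the following properties.}
\begin{enumerate}[label=(\roman*)]
\item $t(S,v)=0$ if and only if $x[S]=v$.
\item Changing or adding one letter of a pattern changes its score by at most $4$. Erasing a position from a pattern never raises its score.
\item $t(P)\le t_J(P)\le5t(P)$.
\item If $S$ is an interval, then $\frac15d(x[S],v)\le t(S,v)\le4d(x[S],v)$.
\end{enumerate}
\end{quote}

\subsubsection{Proof}

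\textbf{Penalties.} Let $|u|=|v|$. Consider an alignment with $\mu_c$ matches of the letter $c$, with $\mu'$ other matches, and with $\delta$ deletions. Its cost is $|v|-\mu_c-\mu'+\delta$. Adding $|u|_c-|v|_c$ gives its \emph{$c$-penalty}:
\begin{equation}\label{pen}
\#\{\text{unmatched letters $c$ of }u\}+\#\{\text{unmatched letters of $v$ other than }c\}+\delta .
\end{equation}
Thus $e_c(u,v)$ is the least $c$-penalty, and every optimal alignment attains it. In particular, $e_c$ is non-negative and subadditive under concatenation, and $e_c(u,c^{|u|})=0$.

\medskip\noindent\textbf{Restriction.} Take an alignment of $c$-penalty $\lambda$ and an interval $I$. Keep only the pairs with both ends in $I$. We claim that the resulting alignment of $u[I]$ with $v[I]$ has $c$-penalty at most $5\lambda$.

The original alignment has at most $\lambda$ deletions and equally many insertions, so paired positions differ by at most $\lambda$. The pairs that straddle a given boundary of $I$ all do so in the same direction, so there are at most $\lambda$ of them. Hence at most $2\lambda$ letters inside $I$ lose their partners. Each adds at most $2$ to \eqref{pen}, which proves the claim.

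\medskip\noindent\textbf{The four properties.}

(i) An alignment of penalty zero has no deletions, so it pairs equal positions. It also matches every letter of $P^c$ other than $c$. Every letter differs from $0$ or from $1$, so $t(S,v)=0$ forces $x[S]=v$. Conversely, if $x[S]=v$, pairing equal positions has penalty zero for both masks.

(ii) Changing one letter of $P^c$ changes each of $d(x,P^c)$ and $|P^c|_c$ by at most $1$. If the letter changes to $c$, the count rises by $1$, so $e_c$ cannot rise.

(iii) The first inequality follows from subadditivity, since $P^c$ equals $c$ outside $J$. The second follows from restriction.

(iv) An edit changes a letter count by at most $1$, so $e_c\le2d$. Every alignment leaves at least $|v|_0-|u|_0$ zeros of $v$ unmatched, so $|v|_0-|u|_0\le e_1(u,v)$. It follows that $d\le e_0+e_1\le4d$. Now apply (iii) with $J=S$. \done

\subsubsection{Tasks}

A \emph{task of size $h$} consists of a set $S$ of positions and a known prefix-free set $U$ of at most $2^h$ words. The words have length at most $|S|$, and one of them, $u$, is a prefix of $x[S]$. To \emph{solve} the task is to find $u$.

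For a prefix $v$ of a member of $U$, let $P_v$ be the pattern that writes $v$ on the first $|v|$ positions of $S$. Since $U$ is prefix-free, $t(P_v)=0$ exactly when $v$ is a prefix of $u$. The Search Lemma therefore solves a task by itself in $O(h)$ rounds. We say that the task has \emph{height $\beta$} if $t(P_v)\le\beta$ for every such $v$.

\subsection{Anchors Make Scores Add}

\textbf{A cheap alignment cannot stay shifted throughout a non-repetitive stretch.}

An \emph{$r$-anchor} is an interval $K$ such that $x[K]$ is known and is a concatenation of $5r+1$ non-empty \emph{phrases}, none of which also occurs in $x[K]$ at an earlier starting position.

\begin{quote}
\textbf{Assertion 3: Anchors are cheap to read, and they separate tests.}
\begin{enumerate}[label=(\roman*)]
\item Given an interval $G$ and an integer $r\ge1$, in $O(r\log n)$ rounds we can read an initial part of $G$ that is either an $r$-anchor or all of $G$.
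\item Let $J_0,\dots,J_m$ be the gaps left in $(0,N]$ by $m$ disjoint $r$-anchors. Suppose $y\in\Sigma^N$ agrees with $x$ on the anchors and $\sum_i e_c(x[J_i],y[J_i])\le r$. Then $e_c(x,y)$ equals this sum.
\end{enumerate}
\end{quote}

\subsubsection{Proof}

(i) Suppose we have read the prefix $u_0$ of $x[G]$, and $\ell$ letters remain. Call a word $v$ \emph{old} if it is empty or occurs in $u_0v$ at a starting position inside $u_0$. Prefixes of old words are old. A non-empty old word is determined by that starting position and its length, so at most $n^2+1$ old words have length at most $\ell$.

Let $U$ consist of the old words of length $\ell$, together with the words of length at most $\ell$ that are not old but whose proper prefixes are all old. This set is prefix-free, has at most $(q+1)(n^2+1)$ members, and contains a prefix of the unread text. Solving this task takes $O(\log n)$ rounds and yields either a new phrase or the rest of $G$. Repeat at most $5r+1$ times.

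(ii) Subadditivity gives $e_c(x,y)\le r$. Fix an optimal alignment of $x$ with $y$, and one of the anchors, $K=(i_0,i_1]$. We claim that the path visits a point $(i,i)$ with $i_0\le i\le i_1$.

Suppose it does not. The difference $i-j$ changes by at most $1$ per step, so it has constant sign on the points $(i,j)$ of the path with $i_0\le j\le i_1$. Restriction to $K$ gives an alignment of $x[K]$ with itself of penalty at most $5r$. Its cost equals its penalty, because the two strings are equal. Exchanging the two copies if necessary, we may assume that all its pairs $(i,j)$ have $i<j$.

Consider a phrase in the second copy. If all its letters were matched, with no deletion between their partners, it would occur at an earlier position. Each phrase therefore accounts for an edit, and different phrases account for different edits. The cost is then at least $5r+1$, a contradiction.

Cut the path at one such point for each anchor, and remove the common prefixes and suffixes using (F1). This gives $d(x,y)=\sum_i d(x[J_i],y[J_i])$. Letter counts cancel on the anchors, so the same identity holds for $e_c$. \done

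\subsection{One Sum Can Advance Many Searches}

\textbf{The outcomes of many tests can be guessed from their sum, at a bounded total price for bad guesses.}

A \emph{batch} with integer parameters $(m,h,\beta)$ is a list of at most $m$ tasks of size $h$ and height $\beta$. Their position sets $S_i$ must alternate with $5m\beta$-anchors $K_i$, in the order $K_1,S_1,K_2,S_2,\dots$ from left to right.

\begin{quote}
\textbf{Assertion 4: Batches share their information cost.} Suppose $x$ lies in a known set $W\subseteq\Sigma^N$ with $|W|\le2^H$, and let $h\ge m\ge2^{640q}$. Then $p$ successive batches with parameters $(m,h,\beta)$ can be solved in
\[
O\!\left(\frac H{\log m}+p\sqrt m\,h\right)
\]
rounds in total. Each batch may be chosen after the previous one is solved.
\end{quote}

\subsubsection{Proof}

Give every $z\in W$ weight $1$. These weights are never reset, even between batches. Let $\nu$ denote the current weights, normalised to sum to $1$. An \emph{attempt} on a batch starts the Search Lemma afresh for every task and runs these searches side by side for $R=16qh$ steps.

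\medskip\noindent\textbf{One step.} Suppose search $i$ asks about $v_i$. Let $P_i$ be the corresponding pattern, and let $J_i$ be the gap left by the batch's anchors that contains $S_i$. For $z\in W$, put
\[
g_i(z)=\sum_{c\in\{0,1\}}e_c(z[J_i],P_i^c[J_i]).
\]
The corrector can compute these functions without using any rounds. By Assertion 2(iii), $g_i(x)\le5\beta$, and the true answer to search $i$ is ``yes'' exactly when $g_i(x)=0$.

For any set $L$ of tasks, two rounds reveal $g_L(x)=\sum_{i\in L}g_i(x)$. To see this, for each $c$ submit the string that agrees with $x$ on the anchors, carries $P_i$ for each $i\in L$, and equals $c$ elsewhere. The penalties of the gaps total at most $5m\beta$, so Assertion 3(ii) applies.

Call $z$ and $z'$ \emph{far} if $g_i(z)\ne g_i(z')$ for more than $\sqrt m$ indices $i$. By \eqref{elo} and averaging, we can choose $L$ so that
\[
(\nu\times\nu)\{(z,z'): z,z'\text{ are far and }g_L(z)=g_L(z')\}\le m^{-1/4}.
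\]
Measure $g_L(x)$, and let $\Gamma=\{z\in W:g_L(z)=g_L(x)\}$. For $z\in\Gamma$, let $\Phi(z)$ be the set of members of $\Gamma$ that are far from $z$. Choose $\hat z\in\Gamma$ to minimise $\nu(\Phi(\hat z))$, and write $\Phi=\Phi(\hat z)$. Then
\begin{equation}\label{small}
\nu(\Phi)^2\le\nu(\Gamma)\,\nu(\Phi)\le\sum_{z\in\Gamma}\nu(z)\,\nu(\Phi(z))\le m^{-1/4}.
\end{equation}
Answer ``yes'' to search $i$ if $g_i(\hat z)=0$, and ``no'' otherwise. Finally, multiply the weight of every member of $\Phi$ by $m^{1/8}$.

\medskip\noindent\textbf{Bad steps.} Call the step \emph{bad} if $x\in\Phi$. Since $x\in\Gamma$, any other step gives at most $\sqrt m$ wrong answers. By \eqref{small}, each step at most doubles the total weight. Each bad step multiplies the weight of $x$ by $m^{1/8}$. If $b$ of the first $T$ steps are bad, counting over all attempts and batches, then $m^{b/8}\le2^{H+T}$. Hence
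\begin{equation}\label{bad}
b\le\frac{8(H+T)}{\log m}.
\end{equation}

\noindent\textbf{Finishing an attempt.} Check each search's output separately, using at most $2m$ rounds in all. If more than $40q\sqrt m$ outputs are wrong, the attempt \emph{fails} and we start another. Otherwise we solve the remaining tasks one at a time, in $O(\sqrt m\,h)$ rounds.

Suppose an attempt has at most $R/(40q)$ bad steps. Its other steps give at most $R\sqrt m$ wrong answers, so at most $40q\sqrt m$ searches receive more than $R/(40q)$ of these. Every other search receives at most $R/(20q)$ wrong answers altogether, and succeeds. A failed attempt must therefore have more than $R/(40q)$ bad steps.

\medskip\noindent\textbf{Counting rounds.} At the end of any attempt, let $f$ be the number of failures so far. Then $T\le(f+p)R$. Since $\log m\ge640q$, inequality \eqref{bad} gives
\[
\frac{fR}{40q}\le\frac{8H}{\log m}+\frac{(f+p)R}{80q},
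\qquad\text{so}\qquad
fR\le\frac{640qH}{\log m}+pR.
\]
In particular, the process terminates. An attempt and its checks take at most $2R+2m\le4R$ rounds. Adding $O(\sqrt m\,h)$ rounds per batch proves the assertion. \done

\subsection{Every Draft Can Be Divided into Batches}

\textbf{A coarse alignment with the draft is enough to distribute the work evenly.}

\begin{quote}
\textbf{Assertion 5: The upper bound in Theorem A holds.}
\end{quote}

\subsubsection{Proof}

After learning $N$, truncate or pad the draft to length $N$. Its distance from $x$ is now at most $2k$, and $N\le2n$. Replacing $(n,k)$ by $(2n,2k)$ at most doubles the desired bound. We may therefore assume that $|a|=N\le n$ and $d(a,x)\le k\le n$.

Let $W$ be the set of strings of length $N$ within distance $k$ of $a$. By (F3), we can take $H=O(k\log(2n/k))$. Put
\[
\theta=\lceil k^{2/3}\rceil,\qquad m=\lfloor k^{1/12}\rfloor .
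\]
If $m<2^{640q}$, then $k$ is bounded, and it suffices to solve the single task $((0,N],W)$ in $O(H)$ rounds. Assume otherwise.

\medskip\noindent\textbf{Step 1: Blocks.} Extend $a$ by zeros in both directions. A \emph{shift} is a multiple $s$ of $\theta$ with $|s|\le k$. Call an interval $I$ \emph{close} if $t(I,a[I+s])\le16\theta$ for some shift $s$. This can be tested in $O(k/\theta)$ rounds. By Assertion 2(iv), such a shift satisfies $d(x[I],a[I+s])\le80\theta$. Empty intervals are close.

Suppose $(0,i]$ has been divided into blocks, where $i<N$. If $(i,N]$ is close, make it the last block. Otherwise use bisection to find $j$ such that $(i,j]$ is close and $(i,j+1]$ is not. Bisection needs no monotonicity here, since it keeps one endpoint of each kind. Make $(i,j+1]$ the next block. In both cases we obtain a known word $a_I$, as long as the new block $I$, with $d(x[I],a_I)\le81\theta$.

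To count the blocks, fix an optimal alignment of $x$ with $a$. Let $(i,j_i)$ be its first point with first coordinate $i$, and let $\gamma_i$ be its cost up to that point. Suppose $I=(i,i']$ satisfies $\gamma_{i'}-\gamma_i\le\theta$. Then $x[I]$ is within distance $\theta$ of $a[(j_i,j_{i'}]]$. Some shift $s$ is within $\theta$ of $j_i-i$, and hence within $2\theta$ of $j_{i'}-i'$. By (F2), $d(x[I],a[I+s])\le4\theta$, so $I$ is close.

Every block except possibly the last therefore raises $\gamma$ by more than $\theta$. There are at most $k/\theta+1$ blocks, and finding them takes $O((k/\theta)^2\log n)=O(k^{2/3}\log n)$ rounds.

\medskip\noindent\textbf{Step 2: Anchors.} Collect consecutive blocks into at most $m$ groups, each containing at most
\[
p=\lceil(k/\theta+1)/m\rceil=O\bigl(k/(\theta m)\bigr)
\]
blocks. Put $\beta=6000\theta$, and apply Assertion 3(i) to every group with $r=5m\beta$. This takes $O(m^2\theta\log n)=O(k^{5/6}\log n)$ rounds. Every group that is not completely read now begins with an anchor.

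\medskip\noindent\textbf{Step 3: Tasks.} The unread part $S$ of a block $I$ is an interval. By (F2), $x[S]$ is within distance $243\theta$ of the corresponding part of $a_I$. Let $U$ contain all words of length $|S|$ within this distance of that part. By (F3), $(S,U)$ is a task of size $h=O(\theta\log n)$, and we may take a common $h\ge m$ for all blocks.

Every member of $U$ is within $486\theta$ of $x[S]$. By (F2), each of its prefixes is within $1458\theta$ of the equally long prefix of $x[S]$. Assertion 2(iv) bounds the resulting scores by $5832\theta\le\beta$.

The $j$th batch consists of the unread part of the $j$th block of every group, wherever this part exists and is non-empty. Assertion 4 solves all $p$ batches in
\[
O\!\left(\frac H{\log m}+\frac{k\log n}{\sqrt m}\right)
=O\!\left(\frac{k\log(2n/k)}{\log k}+k^{23/24}\log n\right)
\]
rounds. Since $\log n\le(1+\log k)\log(2n/k)$, the first term absorbs the second, as well as the costs of Steps 1 and 2. The corrector now knows $x$ and submits it. \done

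\subsection{A Candidate Set Can Replace the Draft}

\textbf{Sampling positions reduces widely separated candidates to a sequence of nearby ones.}

\begin{quote}
\textbf{Assertion 6: The upper bound in Theorem B holds.}
\end{quote}

\subsubsection{Proof}

Let $W$ be the set of candidates of length $N$. Put
\[
k=24H,\qquad m=\lceil k^{1/4}\rceil,\qquad\beta=5m+4.
\]
If $m<2^{640q}$, then $H$ is bounded and a single task suffices. Assume otherwise.

Steps 1--3 describe a routine that reads $x[S]$. Its input is a set $S$ of positions and a string $z\in\Sigma^N$ that disagrees with $x$ in at most $k$ positions of $S$.

\medskip\noindent\textbf{Step 1: Blocks.} Cut $S$ from left to right into blocks $I$. End each block as soon as $t(I,z[I])$ exceeds $m$, or when $S$ runs out. By Assertion 2(ii), each cut can be found by bisection, and each block has score at most $m+4$.

By Assertion 2(i) and (ii), a score is at most four times the number of disagreements. There are therefore at most $4k/m+1$ blocks, and finding them takes $O(k^{3/4}\log n)$ rounds.

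\medskip\noindent\textbf{Step 2: Groups.} We maintain at most $m$ disjoint intervals, called groups, which cover the unread positions of $S$. To \emph{open} a group, apply Assertion 3(i) to it with $r=5m\beta$. Discard a group as soon as it contains no unread position of $S$. Begin by opening $(0,N]$, and repeat the following until no groups remain.

\begin{itemize}
\item If there are at most $m/2$ groups, replace each by its two halves and open them.
\item Otherwise solve a batch with one task from each group. Find the first block that has an unread position in the group, and let $S'$ be its unread positions in the group. Let $U$ consist of the words, written on an initial part of $S'$, that either end at their $m$th disagreement with $z$ or fill $S'$ with fewer than $m$ disagreements.
\end{itemize}

The set $U$ is prefix-free and contains a prefix of $x[S']$. Its members are determined by their disagreements with $z$, so $|U|\le(qn+1)^m$. We can thus take $h=\lceil m\log(qn+1)\rceil$.

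Every pattern of the task comes from the block's pattern $(I,z[I])$ by erasing positions and changing at most $m$ letters. Its score is therefore at most $m+4+4m=\beta$. Each group begins with an anchor, so these tasks do form a batch.

\medskip\noindent\textbf{Step 3: Cost of the routine.} There are $O(\log n)$ generations of groups, since their lengths halve and a one-letter group is read when it is opened. Opening all groups takes $O(m^3\log^2n)=O(k^{3/4}\log^2n)$ rounds.

A solved task either reads $m$ new disagreements or finishes the intersection of a block with a group. The first event occurs at most $k/m$ times. Each generation has at most $4k/m+1+m$ non-empty intersections. Hence there are $O((k/m)\log n)$ tasks. Every batch contains more than $m/2$ of them, so there are $O((k/m^2)\log n)$ batches.

\medskip\noindent\textbf{Step 4: Halving the diameter.} We now use a standard sampling argument, as in the construction of $\varepsilon$-nets \cite{HW}. Let $V\subseteq W$ be the set of candidates that agree with everything read so far. Let $D$ be its diameter in Hamming distance, and take any $z\in V$. If $D\le k$, run the routine with $S=(0,N]$ and finish.

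Otherwise, include each position in $S$ independently with probability $k/(6D)$. A given pair in $V$ disagrees in at least $k$ positions of $S$ with probability at most
\[
\binom Dk\Bigl(\frac k{6D}\Bigr)^k\le(e/6)^k<2^{-24H}.
\]
A pair at Hamming distance greater than $D/2$ agrees throughout $S$ with probability at most $e^{-k/12}=e^{-2H}$. Since $2^{2H}(2^{-24H}+e^{-2H})<1$, some $S$ avoids all these events. The corrector can find one by enumeration, without using any rounds.

As $x,z\in V$, the routine applies to this $S$. Once $x[S]$ has been read, the surviving candidates have diameter at most $D/2$. Thus $O(\log n)$ calls determine $x$.

Together these calls contain $p=O((k/m^2)\log^2n)$ batches, all with the same parameters. We apply Assertion 4 once to this whole sequence, with the original set $W$. The batches take
\[
O\!\left(\frac H{\log m}+\frac{k\log^3n}{\sqrt m}\right)
=O\!\left(\frac H{\log H}+H^{7/8}\log^3n\right)
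\]
rounds. Blocks and anchors add $O(H^{3/4}\log^3n)$. Finally, if $H\ge\log^{25}n$, then $H^{7/8}\log^3n\le H^{199/200}=O(H/\log H)$. \done

\section{Illustration}

Assertions 1, 5 and 6 establish both theorems. A small example over the decimal digits shows why the anchors are needed.

\subsection{The Submission}

Let the ideal answer be $x=01\,u\,01$, where the middle word $u$ has four letters and has already been read. We test the two guesses $x_1=1$ and $x_7=1$ together. With mask $0$, the submission is $y=10\,u\,10$.

\subsection{The Expected Reply}

Both guesses are wrong, and each gap has $e_0(01,10)=2$. The strings $x$ and $y$ have equally many zeros. If the two tests did not interfere, the reply would therefore be $4$.

\subsection{Observation}

\begin{center}
\begin{tabular}{c|c|c|c}
$u$ & $x$ & $y$ & $d(x,y)$\\\hline
$0000$ & $01000001$ & $10000010$ & $2$\\
$2345$ & $01234501$ & $10234510$ & $4$
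\end{tabular}
\end{center}

\subsection{Reasoning}

In the first row, deleting the initial zero and appending a zero repairs both guesses, because the shift passes through $0000$ at no cost. In the second row, a middle letter can only be matched with itself. If one is matched, the two ends cost $2$ each. If none is matched, the middle already costs $4$.

The phrases of an anchor play the part of these four distinct letters when the alphabet is small. A phrase may be very long, but reading it still takes only $O(\log n)$ rounds. This is why Theorem A covers highly repetitive drafts and values of $k$ far below $n$.

\section{Concluding Remarks}

\subsection{The Bounds Extend to a Model's Probabilities}

Suppose the corrector knows the model's distribution over answers, and that $x$ has probability at least $2^{-H}$ for an unknown integer $H\ge2$. After learning $N$, it can try $H'=2,4,8,\dots$, taking as candidates the strings of length $N$ with probability at least $2^{-H'}$. There are at most $2^{H'}$ of them. A trial is abandoned if it cannot continue or does not finish within its bound. The bounds grow geometrically, so the total is again $O(H/\log H+H^{7/8}\log^3n)$.

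Theorem B applies equally to any class of compressible answers. For binary strings with at most $k$ runs, where $\log^{25}n\le k\le n$, it gives $O(k\log(2n/k)/\log k)$ rounds. This improves the bound of \cite{HLWZZ} by a factor of order $\log k$.

\subsection{The Verdict}

With distance feedback, no fixed number of checks suffices for answers of all lengths, even when the draft has only one wrong letter. Each hallucination can nevertheless be removed at a rate of order $\log(k+1)$ bits per check, which is the most that counting allows.

These are results about the number of checks. Our correctors enumerate their candidate sets, their constants are large, and their intermediate submissions need not be meaningful text. They also require exact distances.

\subsection{Future Work}

\begin{enumerate}[label=5.3.\arabic*,leftmargin=4em]
\item \textbf{Efficiency.} Can the bound of Theorem A be attained in polynomial time for all $k$?
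\item \textbf{Small candidate sets.} The case $k=1$ of Theorem A shows that Theorem B needs some dependence on $n$. We do not know whether $O\bigl(H/\log(2+H/\log n)\bigr)$ rounds always suffice.
\item \textbf{Cautious revision.} How many rounds are needed if every submission must stay within a prescribed distance of the draft?
\end{enumerate}

\begin{thebibliography}{99}

\bibitem{BAS} S. Banerjee, A. Agarwal and S. Singla, ``LLMs will always hallucinate, and we need to live with this,'' arXiv:2409.05746, 2024.

\bibitem{ER} P. Erd\H{o}s and A. R\'enyi, ``On two problems of information theory,'' \emph{Publ. Math. Inst. Hungar. Acad. Sci.}, vol. 8, 1963.

\bibitem{GK} V. Grebinski and G. Kucherov, ``Optimal reconstruction of graphs under the additive model,'' \emph{Algorithmica}, vol. 28, 2000.

\bibitem{Bsh} N. H. Bshouty, ``Optimal algorithms for the coin weighing problem with a spring scale,'' in \emph{COLT}, 2009.

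\bibitem{Mar} A. Martinsson, ``Optimal schemes for combinatorial query problems with integer feedback,'' arXiv:2203.09496, 2022.

\bibitem{HLWZZ} Z. Hu, X. Li, D. P. Woodruff, H. Zhang and S. Zhang, ``Recovery from non-decomposable distance oracles,'' in \emph{ITCS}, 2023; arXiv:2209.05676.

\bibitem{NA} ``Near-optimal non-adaptive recovery for edit distance and dynamic time warping,'' arXiv:2612.19393, 2026.

\bibitem{RL} P. E. Ruth and M. E. Lladser, ``Levenshtein graphs: resolvability, automorphisms \& determining sets,'' arXiv:2107.06951, 2021.

\bibitem{CKW} A. Cassis, T. Kociumaka and P. Wellnitz, ``Optimal algorithms for bounded weighted edit distance,'' in \emph{FOCS}, 2023.

\bibitem{LZ} A. Lempel and J. Ziv, ``On the complexity of finite sequences,'' \emph{IEEE Trans. Inform. Theory}, vol. 22, 1976.

\bibitem{RMKWS} R. L. Rivest, A. R. Meyer, D. J. Kleitman, K. Winklmann and J. Spencer, ``Coping with errors in binary search procedures,'' \emph{J. Comput. System Sci.}, vol. 20, 1980.

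\bibitem{LW} N. Littlestone and M. K. Warmuth, ``The weighted majority algorithm,'' \emph{Inform. and Comput.}, vol. 108, 1994.

\bibitem{Erd} P. Erd\H{o}s, ``On a lemma of Littlewood and Offord,'' \emph{Bull. Amer. Math. Soc.}, vol. 51, 1945.

\bibitem{HW} D. Haussler and E. Welzl, ``$\varepsilon$-nets and simplex range queries,'' \emph{Discrete Comput. Geom.}, vol. 2, 1987.

\end{thebibliography}

\end{document}
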